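# A MINIMAX THEORY FOR SLICED INVERSE REGRESSION WITH RAPIDLY OSCILLATING CURVES

Claude

*Autonomous unpublished manuscript*

Sliced inverse regression estimates a $K$-dimensional subspace of $\mathbf R^p$ from the curve $E(X|Y)$. The usual theory requires slices fine enough to follow this curve. We assume instead that, on the quantile scale of $Y$, the first $H$ Fourier frequencies of the standardized curve carry variance at least $\lambda$ in every direction of the subspace. Here $H$ may far exceed the sample size $n$. Let $K$ be fixed, $H\ge2K$, $\lambda$ small, and the distribution of $Y$ continuous but otherwise unknown. Under a fourth moment bound and a sub-Gaussian form of the linearity condition, the minimax squared error is, in probability, of order
$$\min\Big\{1,\ \frac p{n\lambda}+\frac{pH}{n^2\lambda^2}+\frac{pH^4}{n^5\lambda^2}\Big\}.$$
For $H\ge n$ the two-slice estimate attains this rate. For normal predictors, uniformly weak signals, $p\to\infty$ and $H$ of order $n$ or larger, we also find the exact limit of the minimax risk, including the threshold below which every estimator misses a direction. In that setting, if $H/n\to\infty$, the two-slice estimate has efficiency $1/4$, its overlapping form has efficiency $1/2$, and an estimate using three consecutive observations is fully efficient.

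*AMS subject classifications.* Primary 62G05; secondary 62C20, 62G30.

*Key words and phrases.* Concomitants, dimension reduction, minimax risk, sliced inverse regression, spacings, two-slice estimate.

## 1. Introduction

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of a real response $Y$ and a predictor $X\in\mathbf R^p$, and let $Y$ depend on $X$ only through $\theta_1^TX,\dots,\theta_K^TX$. Dimension reduction seeks the span $\Theta$ of the $\theta_k$ without a model for the dependence. Sliced inverse regression, due to Li (1991), does so by regressing $X$ on $Y$.

We recall the method. Put $\Omega=\operatorname{cov}(X)$ and
$$\Lambda=E\{\operatorname{cov}(X|Y)\}.\tag{1.1}$$
Under Li's linearity condition, the range of $\Omega^{-1}(\Omega-\Lambda)$ lies in $\Theta$. Let $\hat\Omega$ be the sample covariance, with divisor $n$. The estimate of $\Theta$ *based on* an estimate $L$ of $\Lambda$ is the span of the $K$ leading eigenvectors of $\hat\Omega^{-1}(\hat\Omega-L)$. Write $x_1,\dots,x_n$ for the predictors arranged in increasing order of the response. The finest slicing gives the two-slice estimate and its overlapping form,
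$$\hat\Lambda_n=\frac1n\sum_{i=1}^{[n/2]}(x_{2i}-x_{2i-1})^{\otimes2},\qquad \tilde\Lambda_n=\frac1{2n}\sum_{i=1}^{n-1}(x_{i+1}-x_i)^{\otimes2},\tag{1.2}$$
where $v^{\otimes2}=vv^T$.

Hsing and Carroll (1992) proved that $\hat\Lambda_n$ is $n^{1/2}$-consistent and asymptotically normal under moment and variation conditions. Zhu and Ng (1995) treated larger slices. In high dimensions, Lin, Zhao and Liu (2018) introduced sliced stability, which says that a moderate number of slices accounts for most of the variance of $E(X|Y)$. Under such conditions Lin, Li, Huang and Liu (2021) and Huang, Tian and Lin (2023) obtained minimax rates. For fixed $K$ and without sparsity, the rate is $p/(n\lambda)$, where $\lambda$ is the smallest nonzero eigenvalue of $\Omega^{-1}(\Omega-\Lambda)$.

In all of this work the sample resolves the curve. Huang, Tian and Lin [(2023), Remark 2] note that the number of slices needed can grow like $2^K$, and that slicing may fail unless this number is small compared with $n$. The difficulty occurs even with one index and a smooth link. Let $U=\theta^TX$ be standard normal and $Y=J+\Phi(U)$, where $J$ is an independent unobserved offset, uniform on $\{1,\dots,H\}$. Then $E(U|Y)$ oscillates $H$ times, and for $H\gg n$ most adjacent observations come from different oscillations.

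This paper asks what can be learned about $\Theta$ in such cases, and whether any method improves on the two-slice estimate. The answer comes from the randomness of the spacings. A component of the curve with frequency $j$ enters the lag $l$ covariance of the $x_i$ with the approximate factor $\gamma_l(2\pi j/n)$, where
$$\gamma_l(\omega)=\operatorname{Re}\,(1-\mathrm i\omega)^{-l}.\tag{1.3}$$
Since $\gamma_1(\omega)=(1+\omega^2)^{-1}$ is positive, every frequency leaves a trace on adjacent pairs, and the traces cannot cancel.

In Section 2 we find the minimax rate as a function of $n$, $p$, $\lambda$ and $H$. For $H\ge n$, uniformly consistent estimation is possible exactly when $n\gg p^{1/5}H^{4/5}\lambda^{-2/5}$, and the two-slice estimate is rate optimal with no tuning. It can be consistent even when no method can estimate the eigenvalue within a constant factor. In Section 3 we find the exact limiting minimax risk for normal predictors and weak signals, and difference estimates that approach it.

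The closest earlier result is in property testing. Diakonikolas, Kane and Nikishkin (2015) showed that testing the equality of two distributions on the line, against a fixed difference visible on $k$ intervals, takes of order $k^{4/5}$ observations. They used adjacent pairs for the upper bound, and symmetric oscillating patterns with Ramsey's theorem for the lower bound. The exponent $4/5$ and these ideas are theirs. The rate for subspace estimation and the exact risk are, to our knowledge, new. Statistics of adjacent concomitants also underlie the coefficient of Chatterjee (2021), and averages over lags were studied by Klein and Rochet (2024).

The Appendix contains the moment calculations, a hidden Markov description of the sorted predictors, and the reduction to ranks.

## 2. The minimax rate for $\Theta$

Theorem 2.1 gives the rate. Its upper bound rests on Lemma A.1 and its lower bound on Lemmas A.2 and A.3. Corollary 2.2 applies it to variation conditions of the Hsing–Carroll type, and Corollary 2.3 separates the estimation of $\Theta$ from that of $\Lambda$.

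Fix $K$ and $\tau\ge K(K+2)$, and let $p>K$ and $n\ge5$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$ and $\tau$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Assume that $\Omega$ is nonsingular. After a rotation, write $\Omega^{-1/2}(X-EX)=Z=(U,W)$, where $U\in\mathbf R^K$ holds the coordinates in $\Omega^{1/2}\Theta$. Thus $Y$ and $W$ are independent given $U$. We assume that $Y$ has a continuous distribution function $F$, and that
$$E|U|^4\le\tau,\qquad E\{\exp(v^TW)\,|\,U\}\le\exp(\tau|v|^2/2)\quad\text{for all }v.\tag{2.1}$$
The second condition implies the linearity condition $E(W|U)=0$. Normal predictors satisfy (2.1).

Let $T=F(Y)$, and extend $\mu(t)=E(U|T=t)$ with period 1. Define
$$c_j=\int_0^1\mu(t)e^{-2\pi\mathrm ijt}\,dt,\qquad M_H=\sum_{|j|\le H}c_jc_j^*.$$
Then $M_\infty=\operatorname{cov}\{\mu(T)\}$. Let $\mathcal P(H,\lambda)$ be the class of all the laws above for which $M_H\ge\lambda I$. No smoothness is imposed on $\mu$.

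The loss $\ell(\hat\Theta)$ is the squared sine of the largest principal angle between $\Omega^{1/2}\hat\Theta$ and $\Omega^{1/2}\Theta$. Equivalently, it is the squared operator distance between their orthogonal projections.

For $H<n$ we need an analogue of larger slices. Take a subsample of size $h$, sort it on $Y$ and close it into a cycle. Sum the outer squares of its $h$ successive predictor differences and divide by $2h$. Let $\bar\Lambda_h$ be the average of this matrix over all subsamples of size $h$. Finally, put
$$R_n=\min\Big\{1,\ \frac p{n\lambda}+\frac{pH}{n^2\lambda^2}+\frac{pH^4}{n^5\lambda^2}\Big\}.\tag{2.2}$$

**THEOREM 2.1.** (i) *Let $\hat\Theta$ be based on $\bar\Lambda_{H\vee5}$ if $H<n$, and on either estimate in* (1.2) *if $H\ge n$. Then*
$$\sup_{\mathcal P(H,\lambda)}P\{\ell(\hat\Theta)>xR_n\}\le Cx^{-1/2},\qquad x\ge1.$$
*For the estimates in* (1.2) *and any $H$, the same bound holds with $R_n$ replaced by $p(1\vee H/n)^4/(n\lambda^2)$.*

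(ii) *Let $H\ge2K$ and $\lambda\le c$. For every estimator $\hat\Theta$ there is a law in $\mathcal P(H,\lambda)$, with $X\sim N(0,I)$, under which*
$$P\{\ell(\hat\Theta)\ge cR_n\}\ge1/6.$$

**REMARKS.** (i) The first two terms of (2.2) are the familiar rate for a singular subspace of a noisy $H\times p$ matrix [cf. Cai and Zhang (2018)]. The third dominates when $H\ge n$.

(ii) The lower bound for the third term uses the freedom to choose $F$, and the choice may be very irregular. For estimators that use the responses only through their ranks, as slicing into groups of equal size does, the bound already holds with $Y$ uniform.

(iii) Sliced stability implies our condition. A function $f$ with $H_0$ equal steps satisfies $\|f(\cdot+x)-f\|_2^2\le4H_0x\|f\|_2^2$, so little of its variance lies above frequency $CH_0$. Hence, if $H_0$ equiprobable slices explain at least $3/4$ of the variance of every $v^T\mu(T)$, then $M_{CH_0}\ge M_\infty/2$.

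**PROOF OF THEOREM 2.1(i).** By affine equivariance we may take $X=Z$. Let $\mathbf Z=(\mathbf U,\mathbf W)$ have rows $x_i^T$, and let $\Pi=I-n^{-1}\mathbf 1\mathbf 1^T$. For the estimates in (1.2), put $h=n$. In every case $n(\hat\Omega-L)=\mathbf Z^TB\mathbf Z$, where $B$ is nonrandom and symmetric, and
$$-C(h/n)I\le B\le CI,\qquad\|B\|_F^2\le Ch,\qquad\sum_i|B_{ii}|\le C.\tag{2.3}$$

To check this for (1.2), write $B=A+A'$. For $\hat\Lambda_n$, the matrix $A$ has entry 1 at $(2i-1,2i)$ and $(2i,2i-1)$. For $\tilde\Lambda_n$, it has entry $1/2$ at $(i,i\pm1)$. The remainder $A'$ is $-n^{-1}\mathbf 1\mathbf 1^T$ plus a bounded diagonal matrix with at most two nonzero entries.

For $\bar\Lambda_h$, with $S$ the cyclic shift,
$$B=\frac12\sum_{l=1}^{n-1}a_l(S^l+S^{-l})-n^{-1}\mathbf 1\mathbf 1^T,\qquad a_l=\binom{n-1-l}{h-2}\Big/\binom{n-1}{h-1}.$$
The $a_l$ sum to 1 and are at most $a_1\le h/n$. The sequence $2a_1,a_1,a_2,\dots$, continued by zeros, is convex and decreasing. Pólya's criterion therefore gives $\sum_la_l\cos lx\ge-a_1$, and (2.3) follows.

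Set
$$\rho=c\lambda\min(1,h^2/H^2),\qquad R=\frac p{n\rho}+\frac{ph}{n^2\rho^2}.$$
We show that if $x\ge1$ and $xR\le c$, then $\ell(\hat\Theta)\le CxR$ outside an event of probability $C(e^{-x}+R^{1/2})$. Since $\ell\le1$, this implies (i).

First consider $\mathbf U^TB\mathbf U$. For a unit vector $v$, the form $v^T\mathbf U^TB\mathbf Uv$ is $n$ times the statistic $\bar G_h$ of Lemma A.1, applied to $v^TU$, plus two errors. The first is the centering term, whose absolute value has mean 1. The second occurs only for (1.2). It consists of end terms and, for $\hat\Lambda_n$, the alternating sum in Lemma A.1(iii), and its second moment is $O(n)$.

By Lemma A.1(i), $E\bar G_h=v^TMv$ for a matrix $M\ge\rho I$, and
$$\operatorname{var}(\bar G_h)/(E\bar G_h)^2\le CR^{1/2}.$$
Apply the inequalities of Chebyshev and Markov in the finitely many directions $M^{-1/2}e_k$ and $M^{-1/2}(e_k\pm e_{k'})$, where the $e_k$ are coordinate vectors. By polarization, outside an event of probability $CR^{1/2}$,
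$$\mathbf U^TB\mathbf U\ge(n\rho/2)I.\tag{2.4}$$

Given all the $(U_i,Y_i)$, the rows of $\mathbf W$ are independent, centered and sub-Gaussian. The Hanson–Wright inequality [Rudelson and Vershynin (2013)] states that a quadratic form with matrix $B$, in independent centered sub-Gaussian variables, is within $C(\|B\|_Fy^{1/2}+\|B\|y)$ of its mean with probability at least $1-2e^{-y}$. Let $P_0$ project onto the span of the columns of $B\mathbf U$ and $\Pi\mathbf U$. Taking a union bound over nets, we obtain, outside an event of probability $Ce^{-x}$,
$$\|\mathbf W^TB\mathbf W\|\le C\{(hpx)^{1/2}+px\}\le n\rho/16,\qquad\|P_0\mathbf W\|\le C(px)^{1/2}.\tag{2.5}$$
Similarly, using (2.1) for the $\mathbf U$ block, $I/2\le\hat\Omega\le2I$ and $\|\mathbf U\|^2\le2n$ outside an event of probability $C(e^{-x}+1/n)$.

Work where all these bounds hold. By (2.4), each of the $K$ leading eigenvalues is at least $\rho/4$. Let $t$ be one of them, with unit eigenvector $(y,z)$, $y\in\mathbf R^K$. The last $p-K$ eigenvalue equations read
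$$(t\,\mathbf W^T\Pi\mathbf W-\mathbf W^TB\mathbf W)z=\mathbf W^T(B-t\Pi)\mathbf Uy.$$
Hence
$$nt|z|/4\le C(px)^{1/2}\big(|B\mathbf Uy|+tn^{1/2}\big).$$
By (2.3), $B^2\le C\{B+C(h/n)I\}$. The quadratic form $\mathbf Z^TB\mathbf Z$ is at most $2nt$ at $(y,z)$, so (2.5) gives
$$|B\mathbf Uy|^2\le C\{nt+h+(px)^{1/2}|B\mathbf Uy|\}.$$
Since $px\le Cnt$, it follows that $|B\mathbf Uy|^2\le C(nt+h)$, and then $|z|^2\le CxR$. The $K$ eigenvectors are $\hat\Omega$-orthogonal, so the same bound, with a larger $C$, holds for every unit vector in their span. □

**PROOF OF THEOREM 2.1(ii).** Let $\varphi$ be the $N(0,I_p)$ density and $g(u)=\beta^{-1}\sin\beta u$. For orthonormal $\theta_1,\dots,\theta_K$ and orthonormal functions $\psi_k$ on $[0,1]$ with mean zero, give $(T,X)$ the density
$$\varphi(x)\{1+\Delta(t,x)\},\qquad\Delta(t,x)=a\sum_{k=1}^K\psi_k(t)g(\theta_k^Tx).\tag{2.6}$$
We require $\epsilon=\sup|\Delta|$ to be small. Then $T$ is uniform, $X\sim N(0,I)$, and $\mu_k=ae^{-\beta^2/2}\psi_k$. In this proof $\beta=1$, $a=2\lambda^{1/2}$ and $\theta_k=e_k$ for $k\ge2$.

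Put a prior on the $\psi_k$, independent of $\theta_1$. The mixture likelihood, relative to independent normal predictors, depends on $\theta_1$ only through $u_i=\theta_1^Tx_i$. Let $s_i$ be its logarithmic derivative in $u_i$. Conditioning on all the data except $x_i$ gives
$$s_i=\frac{a\,b_i\,g'(u_i)}{1+O(\epsilon)},\qquad b_i=E\{\psi_1(T_{(i)})\mid\text{the data other than }x_i\}.\tag{2.7}$$
If $\theta_1$ is rotated toward a unit vector $v\perp\Theta$, the score is $\sum s_iv^Tx_i$. The $v^Tx_i$ are independent standard normal variables, independent of $s$. Thus the Fisher information is
$$\mathcal I=E|s|^2\le Ca^2\sum_iEb_i^2.$$
Integrating the Hellinger derivative along a great circle, we see that two mixtures are within total variation $\frac12\mathcal I^{1/2}\angle(\theta_1,\theta_1')$.

We now use Assouad's argument. With $d=p-K$ and $\delta^2=c\min(1,p/\mathcal I)$, let
$$\theta_1(\sigma)=(1-\delta^2)^{1/2}e_1+\delta d^{-1/2}\sum_{m=1}^d\sigma_me_{K+m},\qquad\sigma\in\{-1,1\}^d.$$
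Neighboring vertices give laws within total variation $1/8$. So under the uniform prior any estimate of $\sigma$ has expected proportion of errors at least $7/16$.

It is enough to exhibit a law in $\mathcal P(H,\lambda)$ for which this expectation is at least $1/3$, the estimate being the vertex nearest to $\hat\Theta$. The proportion is then at least $1/6$ with probability at least $1/6$. The loss between two vertices is at least $2\delta^2$ times their proportion of disagreements. By the triangle inequality, $\ell(\hat\Theta)\ge c\delta^2$ with probability at least $1/6$. It remains to construct two priors.

*The first two terms.* Let $Y=T$ and $N=[H/2K]$. Take
$$\psi_1(t)=2^{1/2}\xi_{\lceil Nt\rceil}\sin2\pi Nt,\qquad\psi_k(t)=2^{1/2}\sin2\pi kNt,\quad k\ge2,$$
where $\xi_1,\dots,\xi_N$ are independent random signs. For every $v$, $\|v^T\mu'\|_2\le\pi H\|v^T\mu\|_2$. Hence $M_H\ge\frac34M_\infty\ge\lambda I$.

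Given the $T$'s, each observation carries mutual information at most $Ca^2$ about the sign of its own interval. The observations are independent given the signs, so this information is subadditive. Pinsker's inequality gives $\sum Eb_i^2\le Cn\min(1,a^2n/N)$. Therefore
$$\mathcal I\le C\min(n\lambda,\ n^2\lambda^2/H).$$

*The third term.* We may assume that $H/n$ exceeds a large constant, since otherwise this term is at most a multiple of the second. Apply Lemma A.2 with $\eta=C_0n/H$ and
$$\Psi_1(\phi)=2^{1/2}\cos2\pi K\phi,\qquad\Psi_k(\phi)=2^{1/2}\cos2\pi(k-1)\phi,\quad k\ge2.\tag{2.8}$$
Thus $\psi_k(t)=\Psi_k(Nt)$ with $N$ random. Condition the prior on $KN\le H$, so that every law belongs to $\mathcal P(H,\lambda)$. Choose first $C_0$ and then $H/n$ large. By parts (i) and (ii) of that lemma, the law of $(x_1,\dots,x_n)$ is then within total variation $1/24$ of the stationary model defined there.

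In the stationary model the data are the $x_i$ alone, and (2.7) holds with the hidden variable $\Psi_1(\phi_i)$ in place of $\psi_1(T_{(i)})$. At $\omega=2\pi K/\eta$ we have $|\gamma_1(\omega)|\le\omega^{-2}$ and $|\gamma_l(\omega)|\le\omega^{-l}$. Lemma A.2(iii) gives $|b_i|\le Ca\eta^2$, so
$$\mathcal I\le Cna^4\eta^4\le Cn^5\lambda^2/H^4.$$
Every rule based on the $x_i$ alone therefore has average proportion of errors at least $7/16-1/24>1/3$. Lemma A.3 transfers this to an arbitrary estimator, after an increasing transformation of the response. Such a transformation preserves membership in $\mathcal P(H,\lambda)$. □

Hsing and Carroll (1992) measure regularity by the growth of the variation over $m$ points. Let $\mathcal V(r,\lambda)$ consist of the laws satisfying our standing assumptions for which $M_\infty\ge\lambda I$ and
$$\sum_{i=1}^m|\mu(t_i)-\mu(t_{i-1})|\le m^{1/r}\qquad\text{whenever }0<t_0<\dots<t_m<1.\tag{2.9}$$
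Their theorem uses a local condition of this kind with $r=4$. The next result covers much rougher curves.

**COROLLARY 2.2.** *Let $1<r<2$, $\alpha=1-1/r$ and $\lambda\le c$, where constants may now depend on $r$. The minimax rate on $\mathcal V(r,\lambda)$, in the sense of Theorem* 2.1, *is $R_n$ with $H=\lambda^{-1/(2\alpha)}$. For fixed $p$, a uniformly consistent estimator exists if and only if*
$$\lambda\,n^{\min\{4\alpha/(4\alpha+1),\ 5\alpha/(2\alpha+2)\}}\to\infty.$$
*For fixed $p$ and $r\le4/3$, the two-slice estimate is uniformly consistent whenever any estimator is.*

**PROOF.** By (2.9), the $m$th largest increment of $\mu$ over nonoverlapping intervals is at most $Cm^{-\alpha}$. Summing squares along a grid of mesh $x$ and integrating over its origin gives $\|\mu(\cdot+x)-\mu\|_2^2\le Cx^{2\alpha}$. Averaging over $x\le1/H$ gives $\sum_{|j|>H}|c_j|^2\le CH^{-2\alpha}$. Thus $\mathcal V(r,\lambda)\subset\mathcal P(C\lambda^{-1/(2\alpha)},\lambda/2)$.

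Conversely, the curves in the proof of Theorem 2.1(ii) are bounded by $C\lambda^{1/2}$ and have total variation at most $C\lambda^{1/2}H$. For them the left side of (2.9) is at most $C\lambda^{1/2}\min(m,H)$. So they satisfy (2.9) when $H=[c\lambda^{-1/(2\alpha)}]$.

The criterion for consistency is $R_n\to0$. For $\alpha\le1/4$ it implies $n\lambda^2\to\infty$, and the last statement of Theorem 2.1(i) applies. □

**COROLLARY 2.3.** *Let $K=1$, $p$ be fixed, $\lambda=n^{-1/4}$ and $H=[n^{9/8}/\log n]$. The two-slice estimate of $\Theta$ is uniformly consistent on $\mathcal P(H,\lambda)$. However, for every $q>1$ and every estimate $\hat M$ of the eigenvalue $M_\infty$,*
$$\liminf_{n\to\infty}\sup_{\mathcal P(H,\lambda)}P\{\hat M/M_\infty\notin(1/q,q)\}\ge1/2.$$

**PROOF.** Here $R_n\asymp(\log n)^{-4}$, which gives consistency. For the second claim, fix $\theta_1$ and use (2.8) with the two parameter pairs $(a,\eta)$ and $(qa,\eta/q)$, where $a=2\lambda^{1/2}$ and $\eta=2qn/H$. The two eigenvalues have ratio $q^2$.

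By (A.2), in both stationary models the conditional density of $x_i$ given its predecessors is
$$\varphi(x_i)\big[1+(a\eta/2\pi)^2g(u_i)\{g(u_{i-1})-g(u_{i-2})\}+O\{a^2\eta^2(a+\eta)\}\big],$$
where $u_0=u_{-1}=0$. Their Kullback–Leibler divergence is therefore $O\{na^4\eta^4(a+\eta)^2\}=o(1)$. Now apply Lemmas A.2 and A.3 to the problem of testing between them. □

## 3. Asymptotics of the minimax risk

We next determine how much the two-slice estimate loses in the constant, and what the best estimate is. We consider weak signals with a bounded number of observations per oscillation.

Let $\mathcal N(H,\lambda)$ consist of the laws in $\mathcal P(H,\lambda)$ for which $X$ is normal and $M_\infty\le2\lambda I$. The mean and covariance of $X$ are unknown. Throughout this section $K$ is fixed and
$$n\to\infty,\qquad p\to\infty,\qquad\lambda\to0,\qquad\omega_n=2\pi H/n\to\omega_*\in(0,\infty].\tag{3.1}$$

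For a finite measure $\nu$, write $\gamma_l(\nu)=\int\gamma_l\,d\nu$ and $|\gamma(\nu)|^2=\sum_{l\ge1}\gamma_l(\nu)^2$. For $\omega_*<\infty$ define
$$\mathcal E(\omega_*)=\inf\{2|\gamma(\nu)|^2:\ \nu\text{ a probability measure on }[0,\omega_*]\}.$$
This number is positive and finite. Put
$$I_n=\begin{cases}n\lambda^2\mathcal E(\omega_*),&\omega_*<\infty,\\[1mm]4n\lambda^2\omega_n^{-4}=\lambda^2n^5/(4\pi^4H^4),&\omega_*=\infty.\end{cases}$$

For weights $w=(w_1,\dots,w_J)$, let $\hat\Theta_w$ be the estimate obtained on replacing $\hat\Omega-L$ by
$$\sum_{l=1}^Jw_l\Big\{\hat\Omega-\frac1{2n}\sum_{i=1}^{n-l}(x_{i+l}-x_i)^{\otimes2}\Big\}.\tag{3.2}$$

**THEOREM 3.1.** *Assume* (3.1) *and $I_n/p\to\kappa\in(0,\infty)$. Then:*

(i) *The minimax risk satisfies*
$$\inf_{\hat\Theta}\sup_{\mathcal N(H,\lambda)}E\ell(\hat\Theta)\to\min(1,1/\kappa).$$

(ii) *If $\omega_*=\infty$, this limit is attained by $\hat\Theta_w$ with $w=(1,-1+n/H)$. If $\omega_*<\infty$, it is approached arbitrarily closely by $\hat\Theta_w$ with a fixed finite vector $w$.*

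(iii) *The maximum risks of the estimates based on $\hat\Lambda_n$ and $\tilde\Lambda_n$ are, respectively,*
$$\min\Big\{1,\frac{p(1+\omega_n^2)^2}{n\lambda^2}\Big\}+o(1)\quad\text{and}\quad\min\Big\{1,\frac{p(1+\omega_n^2)^2}{2n\lambda^2}\Big\}+o(1).$$
*If $\omega_*=\infty$, they converge to $\min(1,4/\kappa)$ and $\min(1,2/\kappa)$.*

**REMARKS.** (i) The threshold $\kappa=1$ applies to all estimators. At or below it, in the worst case, some direction of $\Theta$ is asymptotically orthogonal to the estimate.

(ii) The negative weight in (ii) reflects $\gamma_2(\omega)\sim-\gamma_1(\omega)$ as $\omega\to\infty$. For rapid oscillations, observations two places apart are negatively correlated, and they are as informative as adjacent ones.

We first compute the loss of a general difference estimate. Statements in probability refer to an arbitrary sequence of laws in $\mathcal N(H,\lambda)$, and we again take $X=Z$. The assumptions imply $p/n\to0$, and $\mathbf W$ is a standard normal matrix independent of $\mathbf U$.

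Suppose that a nonrandom symmetric matrix $A$ has bounded absolute row sums, $\|A\|_F^2\asymp n$, and $\sum_i\{(A^2)_{ii}-\|A\|_F^2/n\}^2=o(n)$. Then
$$\big\|\mathbf Z^TA^2\mathbf Z/\|A\|_F^2-I\big\|\to_p0.\tag{3.3}$$
For the blocks involving $\mathbf W$, argue as for (2.5). In the $\mathbf U$ block, the diagonal of $A^2$ contributes $I+o_p(1)$, by the law of large numbers and the fourth moment bound. For the other terms, write the rows of $\mathbf U$ as $\mu(T_{(i)})+\varepsilon_i$. We have $\sum|\mu(T_i)|^2=o_p(n)$. The $\varepsilon_i$ are independent and centered given the $T$'s, so their off-diagonal products sum to $O_p(n^{1/2})$. This proves (3.3). Taking $A=I$ shows also that $\|\hat\Omega-I\|\to_p0$.

For (3.2), the matrix $B$ of Section 2 is again $A+A'$. Here $A_{i,i\pm l}=w_l/2$, and $A'$ consists of a centering term and boundedly many diagonal entries.

**LEMMA 3.2.** *Under the assumptions of Theorem* 3.1, *consider either estimate in* (1.2), *or* (3.2) *with $J$ fixed and $|w|\asymp1$. Let $\vartheta$ be the smallest eigenvalue of $\mathbf U^TB\mathbf U/(p^{1/2}\|A\|_F)$. Then*
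$$\ell(\hat\Theta)=(1\vee\vartheta)^{-2}+o_p(1).$$

**PROOF.** Partition $\mathbf Z^TB\mathbf Z/(p^{1/2}\|A\|_F)$ into blocks $D_{11},D_{21},D_{22}$ according to $(\mathbf U,\mathbf W)$. We first couple $D_{22}$ to a Gaussian Wigner matrix.

Split the rows of $\mathbf W$ into residue classes $\mathbf W_m$ modulo $J+1$, with $J=1$ for (1.2). Let $A_m$ be the submatrix of $A$ joining class $m$ to the earlier classes, and let $V_m$ be $A_m$ applied to those earlier rows. Since $A$ has no entries within a class,
$$\mathbf W^TA\mathbf W=\sum_m(\mathbf W_m^TV_m+V_m^T\mathbf W_m).$$
By the polar decomposition, $\mathbf W_m^TV_m=G_m(V_m^TV_m)^{1/2}$, where $G_m$ is a square standard normal matrix independent of the earlier classes. Also $V_m^TV_m=\|A_m\|_F^2I+o_p(n)$ in operator norm, and $\sum\|A_m\|_F^2=\|A\|_F^2/2$. The matrix $A'$ contributes $O_p(p)$. Hence, for a standard normal matrix $G$,
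$$D_{22}=(2p)^{-1/2}(G+G^T)+o_p(1).$$

We may take $G$ independent of $D_{21}$. Indeed, $D_{21}$ depends on $\mathbf W$ only through its projection onto the columns of $B\mathbf U$. Resampling that projection changes $\mathbf W^TB\mathbf W$ by $O_p(p)=o_p\{(np)^{1/2}\}$. Moreover, $\|A'\mathbf U\|=o_p(n^{1/2})$, so by (3.3), $D_{21}$ is within $o_p(1)$ of $p^{-1/2}$ times a standard normal matrix.

The spectral distribution of $(2p)^{-1/2}(G+G^T)$ converges to the semicircle law $\nu_0$ on $[-2,2]$, and its norm converges to 2 [Anderson, Guionnet and Zeitouni (2010)]. Fix $\delta>0$. It follows that
$$D_{21}^Tf(D_{22})D_{21}=\Big(\int f\,d\nu_0\Big)I+o_p(1),\tag{3.4}$$
uniformly over $f(x)=(t-x)^{-1}$ and $f(x)=(t-x)^{-1}(t'-x)^{-1}$ with $t,t'\ge2+\delta$. The function $Q(t)=\int(t-x)^{-1}d\nu_0(x)$ satisfies
$$Q(2)=1,\qquad t-Q=1/Q,\qquad -Q'=Q^2/(1-Q^2).$$
The rest is the usual calculation for a finite rank perturbation [cf. Benaych-Georges and Nadakuditi (2011)].

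Let $t_1\ge\dots\ge t_K$ be the leading eigenvalues of the matrix $D$ relative to $\hat\Omega$, with unit eigenvectors $(y_k,z_k)$. For $t\ge2+\delta$, the lower right block of $D-t\hat\Omega$ is negative definite with probability tending to 1. By (3.4), its Schur complement is $D_{11}-Q(t)^{-1}I+o_p(t)$. This complement is positive definite exactly when $t_K>t$. Consequently,
$$Q\{t_K\vee(2+\delta)\}=\{\vartheta\vee Q(2+\delta)^{-1}\}^{-1}+o_p(1).\tag{3.5}$$
Interlacing gives $t_K\ge2-o_p(1)$, and the eigenvalue equations give
$$(t_k-D_{22})z_k=D_{21}y_k+o_p(t_k).\tag{3.6}$$

Suppose that $t_K\ge2+\delta$. By (3.4) and (3.6),
$$z_k^Tz_m=y_k^Ty_m\int\frac{d\nu_0(x)}{(t_k-x)(t_m-x)}+o_p(1).$$
The eigenvectors are orthonormal up to $o_p(1)$. Thus $z_k^Tz_m=o_p(1)$ for $k\ne m$, and $|z_k|^2=Q(t_k)^2+o_p(1)$. The loss is then $Q(t_K)^2+o_p(1)$.

If $t_K<2+\delta$, multiply (3.6) by $(2+\delta-D_{22})^{-1}$. This gives $|y_K|^2|Q'(2+\delta)|\le1+o_p(1)$, so the loss is at least $1-|Q'(2+\delta)|^{-1}-o_p(1)$. Since $|Q'(2+\delta)|\to\infty$ as $\delta\to0$, the lemma follows from (3.5). □

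For $\omega_*<\infty$, let $\mathcal S$ be the set of measures on $[0,\infty]$ with total mass at most 2 and mass at least 1 on $[0,\omega_*]$. It is convex and weakly compact. Set $\gamma_l(\infty)=0$.

**LEMMA 3.3.** *The number $\mathcal E(\omega_*)$ equals the infimum of $2|\gamma(\nu)|^2$ over $\mathcal S$. It also equals the infimum over finitely supported probability measures on $(0,\omega_*)\cap2\pi\mathbf Q$.*

**PROOF.** Summing geometric series gives, for $\omega,\omega'>0$,
$$2\sum_{l\ge1}\gamma_l(\omega)\gamma_l(\omega')=\frac{\omega\omega'}{(\omega\omega')^2+(\omega-\omega')^2}-\frac{\omega\omega'}{(\omega\omega')^2+(\omega+\omega')^2}\ge0.\tag{3.7}$$
Let $\nu\in\mathcal S$ have $|\gamma(\nu)|<\infty$. Then $\nu\{0\}=\lim_l\gamma_l(\nu)=0$. Let $\nu_\delta$ be its restriction to $[\delta,\omega_*]$. The sequence $\gamma(\nu_\delta)$ decays geometrically, and by (3.7) its inner product with $\gamma(\nu-\nu_\delta)$ is nonnegative. Hence $|\gamma(\nu_\delta)|\le|\gamma(\nu)|$.

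As $\delta\to0$, the mass of $\nu_\delta$ is at least $1-o(1)$. Normalize $\nu_\delta$ and discretize it, using the continuity of $\gamma:[\delta,\omega_*]\to\ell^2$. Thus the infimum over the smallest of the three families is no larger than that over the largest. □

**PROOF OF THEOREM 3.1.** *The difference estimates.* By Lemma A.1(ii) and (iii),
$$\mathbf U^TB\mathbf U=n\sum_jc_jc_j^*\sum_lw_l\gamma_l(2\pi j/n)+O_p(n^{1/2}),\tag{3.8}$$
where $w=(1)$ for both estimates in (1.2). Since $p\to\infty$, the remainder changes $\vartheta$ by $o_p(1)$. We have $\|A\|_F^2\sim n$ for $\hat\Lambda_n$, and $\|A\|_F^2\sim n|w|^2/2$ in the other cases.

For $w=(1)$, the smallest eigenvalue of the main term in (3.8) is at least $n\lambda/(1+\omega_n^2)$. Equality holds in (2.6) when $a^2e^{-\beta^2}=\lambda$, $\psi_1(t)=2^{1/2}\cos2\pi Ht$, and the other $\psi_k$ are cosines of lower frequency. Lemma 3.2 gives (iii).

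Let $\omega_*=\infty$ and $w=(1,-b)$, where $b=1-n/H$. Then
$$\gamma_1(\omega)-b\gamma_2(\omega)=\frac{1-b+(1+b)\omega^2}{(1+\omega^2)^2}.$$
This is positive everywhere. Considering $\omega\le1$ and $\omega\ge1$ separately shows that it is at least $\{2-o(1)\}\omega_n^{-2}$ on $[0,\omega_n]$. Hence $\vartheta\ge\kappa^{1/2}-o_p(1)$.

Let $\omega_*<\infty$. Take $w$ to be the point of least norm in the compact convex set $\{(\gamma_l(\nu))_{l\le J}:\nu\in\mathcal S\}$. Then $\sum w_l\gamma_l(\nu)\ge|w|^2$ on $\mathcal S$. For unit vectors $v$, consider the measures that put mass $|v^Tc_j|^2/\lambda$ at $2\pi|j|/n$. All their weak limits belong to $\mathcal S$. So (3.8) gives
$$\vartheta\ge(2|w|^2n\lambda^2/p)^{1/2}-o_p(1).$$
Let $J\to\infty$ and take a weak limit of the minimizing measures. Lemma 3.3 shows that $2|w|^2\to\mathcal E(\omega_*)$. By Lemma 3.2, this proves the upper bounds in (i) and (ii).

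*A least favorable model.* Use (2.6) with $\beta=\lambda^{1/6}$ and $a^2e^{-\beta^2}=\lambda$, and the prior of Lemma A.2.

If $\omega_*=\infty$, take (2.8) with $\eta=K(n+n^{2/3})/H$. The measure $\nu$ of Lemma A.2 is then a point mass at $2\pi K/\eta\sim\omega_n$. By (3.7), $2|\gamma(\nu)|^2\sim4\omega_n^{-4}$.

If $\omega_*<\infty$, take a nearly minimizing, finitely supported $\nu$ from Lemma 3.3. Choose a fixed $\eta$ so that its atoms are of the form $2\pi j/\eta$, with $j$ a multiple of $K$. This determines $\Psi_1$. Keep $\Psi_2,\dots,\Psi_K$ as in (2.8).

In both cases the law belongs to $\mathcal N(H,\lambda)$ with prior probability tending to 1. Moreover, the limit $\kappa'$ of $2n\lambda^2|\gamma(\nu)|^2/p$ can be made arbitrarily close to $\kappa$. By Lemmas A.2(ii) and A.3, it suffices to bound the Bayes risk in the stationary model.

Fix $\theta_2,\dots,\theta_K$, and let $\theta=\theta_1$ be uniform on the unit sphere of their orthogonal complement, which has dimension $d=p-K+1$. Let $\mathbf X$ be the $n\times d$ matrix of the corresponding coordinates of the $x_i$. Let $A_*$ have zero diagonal and off-diagonal entries $\gamma_{|i-i'|}(\nu)$. Write $s(\theta)$ for the vector (2.7).

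Each $u_i$ is standard normal, so $g(u_i)-u_i\to0$ and $g'(u_i)\to1$ in $L^4$. Also $\epsilon^2/a\to0$ and $\sum|\gamma_l(\nu)|\asymp|\gamma(\nu)|\asymp\eta^2$. Lemma A.2(iii) therefore gives
$$E|s(\theta)-\lambda A_*\mathbf X\theta|^2=o(d).\tag{3.9}$$

*The Bayes risk.* We add a little side information to concentrate the posterior overlap, a device from the theory of spiked matrices [cf. Lelarge and Miolane (2019)]. Reveal $V=t\theta+t^{1/2}\xi$, where $\xi\sim N(0,I_d)$ is independent of everything else. Let $\bar\theta$ and $\Sigma$ be the posterior mean and covariance. For this Gaussian channel,
$$\frac d{dt}E|\bar\theta|^2=E\|\Sigma\|_F^2$$
[see El Alaoui and Montanari (2022)]. Since $|\bar\theta|\le1$, we can choose $t\le d^{1/2}$ with $E\|\Sigma\|_F^2\le d^{-1/2}$.

Let $\theta'$ be a further draw from the posterior, and put $q=|\bar\theta|^2$. Given the data, $\theta$ and $\theta'$ are independent and identically distributed. Consequently,
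$$\theta^T\theta',\quad\theta^T\bar\theta,\quad\theta'^T\bar\theta\quad\text{all equal}\quad q+o_p(1).\tag{3.10}$$
Relation (3.9) holds for $\theta'$ as well. Apply (3.3) to $A_*/|\gamma(\nu)|$; it carries over to the stationary model by Lemma A.2(ii). We obtain
$$d^{-1}s(\theta)^Ts(\theta')-\kappa'\theta^T\theta'\to0\quad\text{in }L^1.\tag{3.11}$$
The required uniform integrability follows from (3.9) and the bound $d^{-1}|\lambda A_*\mathbf X\theta|^2\le Cn^{-1}\sum u_i^2$.

We now integrate by parts twice. Put $P_\theta=I-\theta\theta^T$. On the sphere, the field $P_\theta\bar\theta$ has divergence $-(d-1)\theta^T\bar\theta$, and the log posterior has gradient $P_\theta\{\mathbf X^Ts(\theta)+V\}$. Hence
$$(d-1)Eq=E\{\bar\theta^TP_\theta\mathbf X^Ts(\theta)\}+E(\bar\theta^TP_\theta V).$$
The last term is at most $(td)^{1/2}=o(d)$ in absolute value.

Given $\theta$, the rows of $\mathbf XP_\theta$ are independent standard normal vectors on $\theta^\perp$, independent of the rest of the data and hence of $s(\theta)$. The Jacobian of $\bar\theta$ in the $i$th row of $\mathbf X$ is the posterior mean of $s_i(\theta')(\theta'-\bar\theta)\theta'^T$. Gaussian integration by parts gives
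$$E\{\bar\theta^TP_\theta\mathbf X^Ts(\theta)\}=E\{s(\theta)^Ts(\theta')\,\theta'^TP_\theta(\theta'-\bar\theta)\}.$$
By (3.10), the bounded variable $\theta'^TP_\theta(\theta'-\bar\theta)$ equals $1-q+o_p(1)$. Using (3.11) and Jensen's inequality, we conclude that
$$Eq=\kappa'E\{q(1-q)\}+o(1)\le\kappa'Eq\,(1-Eq)+o(1).$$
Thus $\limsup Eq\le(1-1/\kappa')_+$.

Finally, if $\hat P$ is the projection onto any estimate of $\Theta$, then
$$E\ell(\hat\Theta)\ge1-E(\theta^T\hat P\theta)\ge1-Eq-K^{1/2}E\|\Sigma\|_F.$$
Letting $n\to\infty$ and then $\kappa'\to\kappa$ completes the proof. □

## APPENDIX

**Technical results.** In the first lemma, $(T_i,u_i)$ is an i.i.d. sample relabeled in increasing order of $T$. Here $T$ is uniform, and $u$ is real and centered with $Eu^4\le\tau$. Define $\mu$ and $c_j$ as before. Put $G_{n,l}=n^{-1}\sum_iu_iu_{i+l}$, with indices modulo $n$. For $5\le h\le n$, let $\bar G_h$ be the average of $G_{h,1}$ over all subsamples of size $h$.

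**LEMMA A.1.** (i) *There are numbers $k_j\asymp\min(1,h^2/j^2)$, depending only on $j$ and $h$, such that*
$$\rho:=E\bar G_h=\sum_jk_j|c_j|^2,\qquad\operatorname{var}(\bar G_h)\le C(\rho h^{1/2}/n+h/n^2).$$

(ii) *For fixed $l$, $E\{G_{n,l}-\sum_j|c_j|^2\gamma_l(2\pi j/n)\}^2\le C_l/n$.*

(iii) *$E\{\sum_{i<n}(-1)^iu_iu_{i+1}\}^2\le5\tau n$.*

**PROOF.** (i) Among $h$ uniform points on the circle, the gap $D$ following a given point is independent of that point and has density $(h-1)(1-y)^{h-2}$. So the formula for $\rho$ holds with $k_j=E\cos2\pi jD$. This density is a mixture of the triangular densities $2(x-y)_+/x^2$, with $x\sim\text{Beta}(3,h-3)$. Hence
$$k_j=E\{\sin^2(\pi jx)/(\pi jx)^2\}.$$
The bounds on $k_j$ follow because $Ex^{-2}\le h^2$ and the density of $hx$ is bounded below on $[1,2]$.

Deleting an observation $(T,u)$, whose cyclic neighbors have values $u_-$ and $u_+$, changes $hG_{h,1}$ by $u(u_-+u_+)-u_-u_+$. The inequality of Efron and Stein (1981) gives $\operatorname{var}(G_{h,1})\le C/h$. In the Hoeffding decomposition, averaging over subsamples multiplies the variance of the component of order $m$ by $\binom hm/\binom nm\le(h/n)^m$. Therefore
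$$\operatorname{var}(\bar G_h)\le n^{-1}E\{2u\bar\mu(T)-\tilde\mu(T)\}^2+Ch/n^2,\tag{A.1}$$
where $2\bar\mu(T)=E(u_-+u_+|T)$ and $\tilde\mu(T)=E(u_-u_+|T)$.

The Fourier coefficients of $\bar\mu$ are $k_jc_j$. Thus $\|\bar\mu\|_2^2\le\rho$ and $\|\bar\mu\|_\infty^2\le\rho\sum k_j\le Ch\rho$. It follows that $E\{u^2\bar\mu(T)^2\}\le C\|\bar\mu\|_4^2\le C\rho h^{1/2}$.

To treat $\tilde\mu$, let $\mu_x(t)=x^{-1}\int_t^{t+x}\mu$. The two gaps around a point are distributed as $(xV_1,yV_2)$, where $(x,y,1-x-y)$ is Dirichlet$(2,2,h-4)$ and $V_1,V_2$ are independent uniform variables. Hence
$$\tilde\mu(t)=E\{\mu_x(t-x)\mu_y(t)\}.$$
By Hölder's inequality, $|\mu_x(t)-\mu_x(t')|\le Cx^{-1}|t-t'|^{3/4}$. So $|\mu_x|$ exceeds half its maximum on an interval of length $c(x\|\mu_x\|_\infty)^{4/3}$. This gives $\|\mu_x\|_\infty\le C\|\mu_x\|_2^{3/5}x^{-2/5}$. By Parseval's identity, $\|\mu_x\|_2^2\le C\rho\{1\vee(hx)^{-2}\}$. Therefore
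$$\|\mu_x\|_4\le C\|\mu_x\|_2^{4/5}x^{-1/5}\le C(\rho h^{1/2})^{2/5}\{1+(hx)^{-1}\}.$$
Since $Ex^{-1}\le h$ and $E(xy)^{-1}\le h^2$, Minkowski's inequality yields $\|\tilde\mu\|_2\le C(\rho h^{1/2})^{4/5}$. Also $\|\tilde\mu\|_2\le\|\mu\|_4^2\le C$. Together these bounds give $\|\tilde\mu\|_2^2\le C\rho h^{1/2}$, and (i) follows from (A.1).

(ii) The same deletion argument gives $\operatorname{var}(G_{n,l})\le C_l/n$. The mean is $E\sum_j|c_j|^2\cos2\pi jD$, where now $D\sim\text{Beta}(l,n-l)$. The law of $nD$ is within total variation $C_l/n$ of the gamma law with shape $l$. The cosine transform of the latter is $\gamma_l$.

(iii) Expand the square. The terms with $|i-i'|\le1$ contribute at most $3\tau n$. The terms with $i'\ge i+2$ involve four points $t_1<t_2<t_3<t_4$, with gaps $d_1,d_2,d_3$. Each remaining point contributes the factor 0 in the first or third gap, $-1$ in the second, and 1 elsewhere. So these terms have total expectation
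$$\frac{n!}{(n-4)!}\int\prod_{m=1}^4\mu(t_m)\,(1-d_1-2d_2-d_3)^{n-4}\,dt.$$
For fixed gaps, the integral of $\prod|\mu(t_m)|$ over $t_1$ is at most $\tau$. The integral of $|1-d_1-2d_2-d_3|^{n-4}$ over the simplex is $(n-4)!/(n-1)!$. Hence the display is at most $\tau n$, and it occurs twice. □

For the next lemma, fix cosine polynomials $\Psi_1,\dots,\Psi_K$ on $\mathbf R/\mathbf Z$ with unit norm, no constant term and no frequency in common. Let $0<\eta\le\bar\eta$. Write
$$\Psi_1(\phi)=\sum_j(2\nu_j)^{1/2}\cos2\pi j\phi,$$
and let $\nu$ put mass $\nu_j$ at $2\pi j/\eta$. Draw a positive integer $N$ with probability proportional to $N^ne^{-\eta N}$, and then draw the sample from (2.6) with $\psi_k(t)=\Psi_k(Nt)$.

In the *stationary model*, $\phi_1$ is uniform on $\mathbf R/\mathbf Z$, and the increments $\phi_{i+1}-\phi_i$ are independent exponential variables of rate $\eta$, reduced modulo 1. Given these phases, the $x_i$ are independent with densities
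$$\varphi(x)\Big\{1+a\sum_k\Psi_k(\phi_i)g(\theta_k^Tx)\Big\}.$$

**LEMMA A.2.** *Let $\epsilon$ be sufficiently small. The following hold, where the bound on $\epsilon$, the constants and $\varrho<1$ depend only on $\bar\eta$ and the $\Psi_k$.*

(i) *$P(N>y)\le e^{2\eta}P(\Gamma_{n+1}>\eta y)$, where $\Gamma_{n+1}$ is gamma with shape $n+1$.*

(ii) *For $1\le m\le n/2$, the law of $(x_1,\dots,x_n)$ is within total variation $C\{\eta\varrho^{m-1}+(m-1)\epsilon\}$ of the stationary model. In particular, as $n\to\infty$, this distance tends to 0 if $\eta\to0$ or $\epsilon\to0$.*

(iii) *In the stationary model, uniformly in $i$ and the data,*
$$E\{\Psi_1(\phi_i)\mid x_{i'},\,i'\ne i\}=a\sum_{i'\ne i}\gamma_{|i-i'|}(\nu)\,g(\theta_1^Tx_{i'})+O(\epsilon^2\eta^2).$$

**PROOF.** Part (i) follows from
$$e^{-\eta}\int_{N-1}^Nx^ne^{-\eta x}dx\le N^ne^{-\eta N}\le e^\eta\int_N^{N+1}x^ne^{-\eta x}dx.$$

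The increments of the phases have density $\zeta(x)=\eta e^{-\eta x}/(1-e^{-\eta})$ on $[0,1)$. We have $\|\zeta-1\|_\infty\le C\eta$. For functions $f$ of mean zero,
$$\|\zeta*f\|_\infty\le\varrho_\eta\|f\|_\infty,\qquad\varrho_\eta=1-\inf\zeta\le\min(\eta,\varrho).$$

Given $N$, the points $y_i=NT_{(i)}$ have density $n!N^{-n}$ on $0<y_1<\dots<y_n<N$. Their unconditional density is thus proportional to $\sum_{N>y_n}e^{-\eta N}$. Reducing modulo 1, the phases have density proportional to
$$\prod_{i=1}^{n+1}\zeta(\phi_i-\phi_{i-1}),\qquad\phi_0=\phi_{n+1}=0.$$
Relative to the stationary chain, $(\phi_m,\dots,\phi_{n+1-m})$ therefore has density
$$\zeta^{*m}(\phi_m)\,\zeta^{*m}(-\phi_{n+1-m})/\zeta^{*(n+1)}(0)=1+O(\eta\varrho^{m-1}).$$
Replacing the other $2(m-1)$ predictors by independent $N(0,I)$ vectors changes either law by at most $2(m-1)\epsilon$. This proves (ii).

For (iii), put $\Delta_i(\phi)=a\sum_k\Psi_k(\phi)g(\theta_k^Tx_i)$, which has mean zero. Let $1+f_i$ be the density of $\phi_i$ given $x_1,\dots,x_{i-1}$, so that $f_1=0$. As long as $\|f_i\|_\infty\le1$, Bayes' formula gives
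$$f_{i+1}=\zeta*(\Delta_i+f_i+r_i),\qquad\int r_i=0,\qquad\|r_i\|_\infty\le C\epsilon\|f_i\|_\infty.$$
Thus $\|f_{i+1}\|_\infty\le\varrho_\eta\{\epsilon+(1+C\epsilon)\|f_i\|_\infty\}$. For small $\epsilon$, induction gives $\|f_i\|_\infty\le C\epsilon\eta$. Iterating the recursion now yields
$$f_i=\sum_{l=1}^{i-1}\zeta^{*l}*\Delta_{i-l}+O(\epsilon^2\eta^2).\tag{A.2}$$

The density $1+f_i^-$ of $\phi_i$ given the later predictors has the same expansion, with time reversed and $\zeta$ reflected. The density given all the other predictors is proportional to $(1+f_i)(1+f_i^-)$. It therefore equals $1+f_i+f_i^-+O(\epsilon^2\eta^2)$. Finally, $\int\Psi_1\,(\zeta^{*l}*\Psi_k)$ equals $\gamma_l(\nu)$ for $k=1$ and vanishes otherwise, and reflection does not change these values. □

The last lemma adapts the reduction of Diakonikolas, Kane and Nikishkin (2015).

**LEMMA A.3.** *Let $T$ be uniform, and let $X$ have conditional density $f_\alpha(x|t)$, where $\alpha$ ranges over a compact metric space and $(\alpha,t)\mapsto f_\alpha(\cdot|t)$ is continuous into $L^1$ for $t\in[0,1]$. Let the loss take values in $[0,1]$ and be continuous in $\alpha$, uniformly in the action. For every decision rule and $\delta>0$, there are a strictly increasing function $\chi$ and a randomized rule based on $(x_1,\dots,x_n)$ alone with the following property. When $Y=\chi(T)$, the risks of the two rules differ by at most $\delta$ for every $\alpha$.*

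**PROOF.** The original order of the observations is an independent random permutation. So we may regard the rule as a randomized function of the sorted data.

Let $\mathbf y=(y_1<\dots<y_n)$ be positive integers, and let $V_1,\dots,V_n$ be independent and uniform on $[0,1)$. Denote by $\mathcal R_{\mathbf y}(\alpha,\mathbf t)$ the risk of the rule when the responses are $y_i-V_i$ and the predictors are drawn independently from $f_\alpha(\cdot|t_i)$. These functions of $(\alpha,\mathbf t)$ are bounded and equicontinuous. They can therefore be divided into finitely many classes of uniform diameter at most $\delta/2$. By Ramsey's theorem there is an infinite set $z_1<z_2<\cdots$ of integers whose $n$-element subsets all fall in one class. Fix one such subset $\mathbf y^0$.

For a large integer $D$, write $T=(J-V)/D$ with $J\in\{1,\dots,D\}$ and $V\in[0,1)$, and put $\chi(T)=z_J-V$. As $D\to\infty$, the probability of a tie among the sampled $J$'s tends to 0. So does the effect on the risk of replacing $f_\alpha(\cdot|T)$ by $f_\alpha(\cdot|J/D)$, uniformly in $\alpha$. Since the $V$'s are independent of the $J$'s, the risk of the original rule is within $\delta/2+o(1)$ of
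$$E\mathcal R_{\mathbf y^0}(\alpha,T_{(1)},\dots,T_{(n)}).$$
This is the risk of the rule that replaces the sorted responses by $y_i^0-V_i$, with fresh $V_i$, and so uses only the $x_i$. □

## REFERENCES

ANDERSON, G. W., GUIONNET, A. and ZEITOUNI, O. (2010). *An Introduction to Random Matrices*. Cambridge Univ. Press.

BENAYCH-GEORGES, F. and NADAKUDITI, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* **227** 494–521.

CAI, T. T. and ZHANG, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* **46** 60–89.

CHATTERJEE, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* **116** 2009–2022.

DIAKONIKOLAS, I., KANE, D. M. and NIKISHKIN, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. arXiv:1508.05538.

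EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

EL ALAOUI, A. and MONTANARI, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* **68** 7423–7426.

HSING, T. and CARROLL, R. J. (1992). An asymptotic theory for sliced inverse regression. *Ann. Statist.* **20** 1040–1061.

HUANG, D., TIAN, S. and LIN, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

KLEIN, T. and ROCHET, P. (2024). Efficiency of the averaged rank-based estimator for first order Sobol index inference. *Statist. Probab. Lett.* **207** 110015.

LELARGE, M. and MIOLANE, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* **173** 859–929.

LI, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86** 316–327.

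LIN, Q., LI, X., HUANG, D. and LIU, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49** 1–20.

LIN, Q., ZHAO, Z. and LIU, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.* **46** 580–610.

RUDELSON, M. and VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18** no. 82.

ZHU, L. X. and NG, K. W. (1995). Asymptotics of sliced inverse regression. *Statist. Sinica* **5** 727–736.
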